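\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\newcommand{\idiam}{\operatorname{diam}_{\mathrm{in}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{counterexample}{Counterexample}[section]

\begin{document}
\title{Error Bounds of Merit Functions and Paths of Solutions in Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-14mm}

\begin{center}
\begin{minipage}{5.9in}
{\bf Abstract.} We ask what an error bound $d(x,E_w)\le\tau\theta(x)$ for the merit function $\theta(x)=\sup_{a\in A}(-\Delta_C(F(x)-F(a)))$ implies about the shape of the weakly efficient solution set $E_w$ of $\operatorname{Min}_C\{F(x):x\in A\}$. Here $A$ is convex and $F$ is linear with values in an $m$-dimensional space. For compact $A$ in a Banach space, we prove that the error bound makes $E_w$ a Peano continuum, hence path connected and locally path connected. For bounded closed $A$ in a Hilbert space, any two solutions are joined by a path of solutions of length at most $c_m(1+\tau\|F\|)^{3(m-1)/2}\diam A$, where $c_m$ depends only on $m$. For $m=2$, the set $E_w$ is an absolute retract and the optimal length bound is linear in $\tau\|F\|$. The hypothesis is sharp: if $\tau\theta$ is replaced by $\omega(\theta)$, where $\omega(r)/r\to\infty$ arbitrarily slowly as $r\downarrow0$, then path connectedness can fail for two objectives in $\mathbb R^3$. We also show that an error bound does not imply simple connectedness for three objectives, or local connectedness for infinitely many.
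\end{minipage}
\end{center}

\section{Introduction}

A vector optimization problem usually has many solutions, each representing a different compromise between the objectives. It is therefore important to know whether one can pass continuously from one solution to another without losing optimality. The topology of solution sets has been studied for this reason since the early days of the subject \cite{Naccache,Luc}.

For convex problems on compact sets, the weakly efficient solution set is connected by the theorems of Warburton \cite{Warburton} and Helbig \cite{Helbig}. Connectedness does not provide paths, and results that do provide them use more structure. Examples are strict convexity properties of the objectives \cite{Luc}, polyhedral data as in Luan \cite{Luan}, and semialgebraic data as in the recent work of Hieu \cite{Hieu}. There are also contractibility theorems for efficient points in the objective space, such as those of Zheng \cite{Zheng}. However, a path in the objective space need not lift to a path of decisions.

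A separate line of research concerns merit functions. Let $F:X\to Y$ be continuous and linear, let $A\subseteq X$ be closed and convex, and let $C\subseteq Y$ be an ordering cone. Using the oriented distance $\Delta_C$ of Hiriart-Urruty \cite{HU}, Liu, Ng and Yang \cite{LNY} defined
\[
\theta(x)=\sup_{a\in A}\bigl(-\Delta_C(F(x)-F(a))\bigr),
\]
whose zeros in $A$ form the weakly efficient solution set $E_w$. They related the error bound
\begin{equation}\label{EB}
d(x,E_w)\le\tau\,\theta(x),\qquad\forall x\in A,
\end{equation}
to linear regularity. Han \cite{Han1} showed that $\theta$ is concave, gave many conditions equivalent to \eqref{EB}, and computed the tangent cones of $E_w$ under \eqref{EB}. Several of these results were extended to general functions in \cite{Han2}.

These works tell us when \eqref{EB} holds and what it gives to first order. We consider a question that, to our knowledge, has not been raised: \emph{does an error bound allow one to travel inside $E_w$, and does $\tau$ control the length of the journey?} The difficulty is that $E_w$ is not convex. Inequality \eqref{EB} provides a solution near each approximate solution, but gives no continuous way of choosing it. Our answer has four parts. Write $m=\dim Y$ and $\kappa=\tau\|F\|$.

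First, if $A$ is compact and $m<\infty$, then \eqref{EB} makes $E_w$ a Peano continuum (Theorem~\ref{T:peano}). No smoothness, strict convexity, polyhedrality or definability is assumed.

Second, if $X$ is a Hilbert space and $A$ is bounded, then any two solutions are joined in $E_w$ by a path of length at most
\[
c_m(1+\kappa)^{3(m-1)/2}\diam A
\]
(Theorem~\ref{T:length}). This is the main result. The constant $c_m$ is independent of $A$, of the cone, of the norm of $Y$ and of the dimension of $X$. In particular, for a polytope the bound does not involve the number of variables or constraints.

Third, for $m=2$ the set $E_w$ is an absolute retract, and the bound improves to $3(1+4\kappa)\diam A$ in every Banach space (Theorem~\ref{T:two}). Linear growth in $\kappa$ is optimal.

Fourth, we determine limits of these statements. No error bound with a modulus $\omega$ satisfying $\omega(r)/r\to\infty$ as $r\downarrow0$ implies path connectedness, so all H\"older exponents below one are insufficient (Counterexample~\ref{C:notch}). Under \eqref{EB}, the set $E_w$ need not be simply connected when $m=3$ (Counterexample~\ref{C:sol}), or locally connected when $m=\infty$ (Counterexample~\ref{C:inf}).

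Section~2 fixes the notation and constructs discrete chains of solutions. Section~3 counts the almost critical points of a tilted convex function on $E_w$. Section~4 uses this count to prove the first two theorems and compares the method with earlier work. Section~5 treats two objectives, Section~6 contains the counterexamples, and Section~7 lists what remains open.

\section{Preliminaries}

\subsection{Basic notation}

Let $X$ be a real Banach space and let $A\subseteq X$ be a nonempty weakly compact convex set. In a Hilbert space this means that $A$ is bounded, closed and convex. Except in Counterexample~\ref{C:inf}, $Y$ is a normed space of finite dimension $m$. The cone $C\subsetneq Y$ is closed and convex, and $F:X\to Y$ is continuous and linear with $F(X)\cap\intr C\ne\emptyset$. We set
\[
E_w=\{x\in A:F(x)\notin F(A)+\intr C\},\qquad \Delta_C(y)=d(y,C)-d(y,Y\setminus C).
\]
Let $S(C^+)$ be the set of unit vectors of the dual cone $C^+$, and let $K=\overline{\co}\,S(C^+)$. For $v\in Y^*$, the set of minimizers of $\langle v,F(\cdot)\rangle$ on $A$ is denoted by $A_v$. It is nonempty, closed and convex.

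\begin{definition}
The \emph{intrinsic diameter} $\idiam E_w$ is the supremum, over $x,y\in E_w$, of the infimum of the lengths of the paths in $E_w$ from $x$ to $y$. The \emph{slope on $E_w$} of a function $f$ at $x\in E_w$ is
\[
|\nabla f|(x)=\limsup_{y\to x,\ y\in E_w\setminus\{x\}}\frac{\max\{f(x)-f(y),0\}}{\|x-y\|},
\]
with the value $0$ at isolated points. We call $x$ \emph{critical} for $f$ if $|\nabla f|(x)=0$.
\end{definition}

A \emph{Peano continuum} is a compact, connected, locally connected metric space. Such a space is path connected, locally path connected, and a continuous image of $[0,1]$; see \cite[Chapter~8]{Nadler}.

\begin{lemma}[Ekeland's variational principle]\label{L:ekeland}
Let $\psi$ be continuous and bounded below on a complete metric space $(Z,d)$. For $x\in Z$ and $c>0$ there is $z\in Z$ such that $\psi(z)+c\,d(x,z)\le\psi(x)$ and $\psi(y)\ge\psi(z)-c\,d(y,z)$ for all $y\in Z$.
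\end{lemma}

\subsection{The merit function}

The next lemma collects facts from \cite{LNY} and \cite[Sections~2 and~3]{Han1}. They follow from the separation theorem and the formula $\theta(x)=\sup_{a\in A}\min_{v\in K}\langle v,F(x)-F(a)\rangle$.

\begin{lemma}\label{L:basic}
\begin{enumerate}
\item[(i)] $\theta\ge0$ on $A$, $0\notin K$, and $E_w=\{x\in A:\theta(x)=0\}=\bigcup_{v\in K}A_v$.
\item[(ii)] If $v\in K$ and $x\in A_v$, then $\theta(y)\le\langle v,F(y)-F(x)\rangle$ for all $y\in A$.
\item[(iii)] $|\theta(x)-\theta(y)|\le\|F(x)-F(y)\|$. Since $m<\infty$, $\theta$ is weakly continuous and $E_w$ is weakly compact. In particular, distances to $E_w$ are attained.
\end{enumerate}
\end{lemma}

Suppose that \eqref{EB} holds and that $A$ is not a singleton. Rescaling $F$, and translating or rescaling $A$, changes neither $\kappa=\tau\|F\|$ nor the ratio $\idiam E_w/\diam A$. In proofs we may therefore assume that
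\begin{equation}\label{norm}
\|F\|=1,\qquad\tau=\kappa,\qquad 0\in A,\qquad\diam A=1.
\end{equation}

\subsection{Chains of solutions}

For $r>0$, an \emph{$r$-chain} is a finite sequence in $E_w$ whose consecutive terms are at distance at most $r$. Its length is the sum of these distances. Let $d_r(x,y)$ be the infimum of the lengths of the $r$-chains from $x$ to $y$. This quantity does not decrease as $r\downarrow0$.

\begin{lemma}\label{L:chain}
Assume \eqref{EB}.
\begin{enumerate}
\item[(i)] For each $r>0$, $d_r$ is a finite complete metric on $E_w$, and $d_r(x,y)=\|x-y\|$ whenever $\|x-y\|\le r$.
\item[(ii)] If $\lim_{r\downarrow0}d_r(x,y)\le L<\infty$, then $x$ and $y$ are joined in $E_w$ by a path of length at most $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume \eqref{norm}.

(i). Let $x\in A_v$ and $y\in A_{v'}$ with $v,v'\in K$. Put $v_j=v+\frac jn(v'-v)$ and choose $x_j\in A_{v_j}$ with $x_0=x$ and $x_n=y$. For $z\in[x_j,x_{j+1}]$, Lemma~\ref{L:basic} and the optimality of $x_{j+1}$ give
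\[
\theta(z)\le\langle v_j,F(x_{j+1})-F(x_j)\rangle\le\langle v_j-v_{j+1},F(x_{j+1})-F(x_j)\rangle\le 2/n.
\]
By \eqref{EB}, for large $n$ the polygonal line through $x_0,\dots,x_n$ lies within $r/3$ of $E_w$. Subdivide it into steps of length at most $r/3$, and replace each subdivision point by a nearest solution. The result is an $r$-chain from $x$ to $y$, so $d_r$ is finite. Clearly $d_r(x,y)\ge\|x-y\|$, with equality when $\|x-y\|\le r$. Completeness follows because $E_w$ is closed.

(ii). For each $n$ there is an $(L+1/n)$-Lipschitz polygonal path $\gamma_n:[0,1]\to A$ from $x$ to $y$ whose vertices form a $(1/n)$-chain. Thus $\theta\circ\gamma_n\le1/n$. By Tychonoff's theorem, $(\gamma_n)$ has a cluster point $\gamma$ in the topology of pointwise weak convergence. The norm is weakly lower semicontinuous, so $\gamma$ is $L$-Lipschitz. Lemma~\ref{L:basic}(iii) gives $\theta\circ\gamma=0$.
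\end{proof}

\section{Critical points of convex functions on the solution set}\label{S:crit}

In this section we show that a strongly convex function, after a typical linear tilt, has few almost critical points on $E_w$. We assume \eqref{EB} and \eqref{norm} throughout. The first step is a form of exact penalization, in the spirit of Clarke \cite{Clarke}. It turns a local condition on the nonconvex set $E_w$ into a global inequality on $A$.

\begin{lemma}\label{L:pen}
Let $f:A\to\mathbb R$ be convex and $L$-Lipschitz. Let $v\in K$, $x\in A_v$ and $\lambda\ge2\kappa L$. Then
\[
f(x)\le f(y)+\lambda\langle v,F(y)-F(x)\rangle+|\nabla f|(x)\,\|y-x\|,\qquad\forall y\in A.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=|\nabla f|(x)\le L$, $b=\langle v,F(y)-F(x)\rangle\ge0$ and $y_s=x+s(y-x)$ for $0<s<1$. By Lemma~\ref{L:basic}(ii), $\theta(y_s)\le sb$. Hence there is $z_s\in E_w$ with $\|z_s-y_s\|\le\kappa sb$. As $s\downarrow0$,
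\begin{align*}
f(x)&\le f(z_s)+\varepsilon\|z_s-x\|+o(s)\\
&\le f(y_s)+\varepsilon s\|y-x\|+(L+\varepsilon)\kappa sb+o(s)\\
&\le f(x)+s\bigl(f(y)-f(x)+\varepsilon\|y-x\|+\lambda b\bigr)+o(s).
\end{align*}
Subtract $f(x)$, divide by $s$ and pass to the limit.
\end{proof}

Fix a bounded function $\phi:A\to\mathbb R$. For $x\in A$ and $w,q\in Y^*$, define the optimality gaps
\begin{align*}
\alpha_x(w)&=\langle w,F(x)\rangle-\inf_{a\in A}\langle w,F(a)\rangle,\\
\beta_x(q)&=\phi(x)+\langle q,F(x)\rangle-\inf_{a\in A}\bigl(\phi(a)+\langle q,F(a)\rangle\bigr).
\end{align*}
Both are nonnegative continuous convex functions on $Y^*$. Put $M=16(m+1)$. The following lemma adapts the cap covering argument of Ewald, Larman and Rogers \cite{ELR}. It is carried out in $Y^*$, which is why the dimension of $X$ plays no role.

\begin{lemma}\label{L:cover}
Let $U,V\subseteq Y^*$ be nonempty compact convex sets with $\intr V\ne\emptyset$, and let $\delta>0$. There is an at most countable family of points $x_i\in A$ and compact sets $P_i\subseteq Y^*$ with the following properties:
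\begin{enumerate}
\item[(i)] $\sum_i\vol P_i\le\bigl(2M(m+1)\bigr)^m\vol(U+V)$;
\item[(ii)] if $x\in A$, $w\in U$ and $q\in V$ satisfy $\alpha_x(w)\le\delta$ and $\beta_x(q)\le\delta$, then for some $i$,
\[
q-w\in P_i\qquad\text{and}\qquad\alpha_{x_i}(w)+\beta_{x_i}(q)\le M\delta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use Minkowski's inclusion
\begin{equation}\label{centroid}
-(Z-c)\subseteq m(Z-c),
\end{equation}
valid for an $m$-dimensional convex body $Z$ with centroid $c$; see \cite[Section~2.3]{Schneider}. Set
\[
U_x(t)=\{w\in U:\alpha_x(w)\le t\},\qquad V_x(t)=\{q\in V:\beta_x(q)\le t\}.
\]
Call $x\in A$ admissible if $U_x(\delta)$ and $V_x(\delta)$ are nonempty. For such $x$, the compact convex set
\[
Z_x=U_x(2\delta)+V_x(2\delta)\subseteq U+V
\]
has nonempty interior, because $\beta_x$ is continuous. Let $c_x$ be its centroid and put $Z_x'=\frac12(c_x+Z_x)\subseteq Z_x$. Choose a maximal family of admissible points $x_i$ for which the sets $Z_{x_i}'$ are pairwise disjoint. It is at most countable, and
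\begin{equation}\label{packing}
\sum_i\vol Z_{x_i}\le2^m\vol(U+V).
\end{equation}
Define $P_i=V_{x_i}(M\delta)-U_{x_i}(M\delta)$.

(i). By convexity, the homothety with ratio $1/M$ centered at a point of $U_{x_i}(\delta)$ maps $U_{x_i}(M\delta)$ into $U_{x_i}(2\delta)$. Hence $U_{x_i}(M\delta)$ lies in a translate of $MZ_{x_i}$. The same holds for $V_{x_i}(M\delta)$. By \eqref{centroid}, $P_i$ lies in a translate of $M(m+1)Z_{x_i}$. Now apply \eqref{packing}.

(ii). The point $x$ is admissible, so by maximality $Z_x'$ meets some $Z_{x_i}'$. Consider the affine function
\[
h(z)=4\delta+\phi(x_i)-\phi(x)+\langle z,F(x_i)-F(x)\rangle,\qquad z\in Y^*.
\]
For all $w',q'\in Y^*$ we have
\begin{equation}\label{affine}
h(w'+q')=4\delta+\alpha_{x_i}(w')+\beta_{x_i}(q')-\alpha_x(w')-\beta_x(q').
\end{equation}
Therefore $h\ge0$ on $Z_x$ and $h\le8\delta$ on $Z_{x_i}$. A common point of $Z_x'$ and $Z_{x_i}'$ has the form $\frac12(c_x+z)$ with $z\in Z_x$, so $h(c_x)\le16\delta$. For every $z\in Z_x$, the point $c_x-(z-c_x)/m$ belongs to $Z_x$ by \eqref{centroid}. Since $h$ is nonnegative there,
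\[
h(z)\le(m+1)h(c_x)\le M\delta.
\]
Taking $z=w+q$ and using \eqref{affine}, we get $\alpha_{x_i}(w)+\beta_{x_i}(q)\le M\delta$. This also shows that $q-w\in P_i$.
\end{proof}

We now specify the data. By Auerbach's lemma, $Y^*$ has coordinates in which $|p|_\infty\le\|p\|\le m|p|_\infty$. The cube $Q=[0,1/m]^m$ then lies in the unit ball of $Y^*$. Let $T$ be a bounded linear operator from $X$ to a Hilbert space that is injective on $A$. Assume that
\begin{equation}\label{phi}
\phi\text{ is $2$-Lipschitz on $A$}\qquad\text{and}\qquad\phi-\tfrac12\|T(\cdot)\|^2\text{ is convex on }A.
\end{equation}
For $p\in Q$ and $\delta>0$, put $f_p=\phi+\langle p,F(\cdot)\rangle$ and
\[
\Sigma_\delta(p)=\bigl\{x\in E_w:\ \alpha_x(w)=0\text{ and }\beta_x(p+w)\le\delta\text{ for some }w\in C^+\text{ with }|w|_\infty=6\kappa\bigr\}.
\]
Finally, let
\begin{equation}\label{N}
N=2m\bigl(2M(m+1)\bigr)^m(1+24m\kappa)^{m-1}.
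\end{equation}

\begin{proposition}\label{P:count}
There are measurable functions $n_0,n_1,\ldots$ and $n_*$ from $Q$ to $\{0,1,\dots,\infty\}$, each of mean value at most $N$, such that the following hold for all $p\in Q$ and $k\ge0$:
\begin{enumerate}
\item[(i)] $f_p(\Sigma_{4^{-k}}(p))$ is covered by $n_k(p)$ open intervals of length $4M4^{-k}$;
\item[(ii)] $f_p$ has at most $n_*(p)$ critical points on $E_w$;
\item[(iii)] if $X$ is a Hilbert space and $T$ is the identity, then every $x\in E_w$ with $|\nabla f_p|(x)\le2^{-k}$ belongs to $\Sigma_{4^{-k}}(p)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\delta=4^{-k}$. Apply Lemma~\ref{L:cover} to each of the $2m$ facets $U$ of the cube $[-6\kappa,6\kappa]^m$, with $V=U+Q$. Here
\[
\vol(U+V)=\vol(2U+Q)=(1+24m\kappa)^{m-1}\vol Q.
\]
Merge the resulting families, and let $n_k(p)$ be the number of indices $i$ with $p\in P_i$. The mean of $n_k$ over $Q$ is at most $N$. By Fatou's lemma, so is the mean of $n_*=\liminf_{k\to\infty}n_k$.

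(i). Let $x\in\Sigma_\delta(p)$, let $w$ be as in the definition of this set, and put $q=p+w$. There is an index $i$ with $p\in P_i$ and $\alpha_{x_i}(w)+\beta_{x_i}(q)\le M\delta$. Since $\alpha_x(w)=0$,
\[
|f_p(x)-f_p(x_i)|=|\beta_x(q)-\beta_{x_i}(q)+\alpha_{x_i}(w)|<2M\delta.
\]
This proves (i). We record one more estimate for the same index. By \eqref{phi}, the function $g=\phi+\langle q,F(\cdot)\rangle$ satisfies
\begin{equation}\label{strong}
g\bigl((1-s)x+sy\bigr)\le(1-s)g(x)+sg(y)-\tfrac12s(1-s)\|T(x-y)\|^2
\end{equation}
for $x,y\in A$ and $0\le s\le1$. Taking $y=x_i$ and $s=1/2$ gives
\begin{equation}\label{close}
\|T(x-x_i)\|^2\le4\bigl(\beta_x(q)+\beta_{x_i}(q)\bigr)\le8M\delta.
\end{equation}

(ii). Let $x\in E_w$. Choose $v\in K$ with $x\in A_v$, and put $w=6\kappa v/|v|_\infty$ and $q=p+w$. The function $f_p$ is convex and $3$-Lipschitz, and $0<|v|_\infty\le1$. With $g$ as above, Lemma~\ref{L:pen} yields
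\begin{equation}\label{almost}
g(x)\le g(y)+|\nabla f_p|(x)\,\|y-x\|,\qquad\forall y\in A.
\end{equation}
Thus every critical point belongs to $\Sigma_\delta(p)$ for every $\delta>0$. Take any $j$ distinct critical points. Since $T$ is injective on $A$, \eqref{close} shows that for all large $k$ they correspond to distinct indices $i$. Hence $n_*(p)\ge j$.

(iii). Put $\varepsilon=|\nabla f_p|(x)$. Apply \eqref{almost} at the point $(1-s)x+sy$, use \eqref{strong}, divide by $s$ and let $s\downarrow0$. We obtain
\[
g(x)-g(y)\le\varepsilon\|y-x\|-\tfrac12\|y-x\|^2\le\tfrac12\varepsilon^2,\qquad\forall y\in A.
\]
Therefore $\beta_x(p+w)\le4^{-k}$.
\end{proof}

\section{Paths in the solution set}

We now apply Proposition~\ref{P:count} in two ways. Finiteness of the critical set gives local connectedness. The estimate on almost critical values gives paths of finite length.

\begin{theorem}\label{T:peano}
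Let $A$ be a compact convex subset of a Banach space, and let $\dim Y<\infty$. If $\theta$ has an error bound on $A$, then $E_w$ is a Peano continuum. In particular, $E_w$ is path connected and locally path connected.
\end{theorem}

\begin{proof}
The set $E_w$ is compact. By Lemma~\ref{L:chain}(i), any two of its points are joined by an $r$-chain for every $r>0$. Hence it is connected. To prove local connectedness, it suffices to show that each $\bar x\in E_w$ has arbitrarily small connected neighborhoods in $E_w$. Assume \eqref{norm}, with $\bar x=0$.

Since $A$ is separable, some sequence $(x_j^*)_{j\ge1}$ in the unit ball of $X^*$ separates its points. Define
\[
Tx=\bigl(2^{-j}\langle x_j^*,x\rangle\bigr)_{j\ge1}\in\ell_2,\qquad\phi(x)=\|x\|+\tfrac12\|Tx\|^2.
\]
Then $\|T\|\le1$ and \eqref{phi} holds. As $n_*$ is finite almost everywhere, there is $p\in\frac12Q$ for which $f_p$ has finitely many critical points. We have $f_p(0)=0$ and $f_p(x)\ge\frac12\|x\|$. Consequently, the compact sets
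\[
G_c=\{x\in E_w:f_p(x)\le c\},\qquad c>0,
\]
form a base of neighborhoods of $0$ in $E_w$. For small $c$, the set $G_c$ contains no critical point other than $0$.

Suppose that such a set $G_c$ is the union of two disjoint nonempty compact sets $G'$ and $G''$, with $0\in G'$. Let $z$ minimize $f_p$ on $G''$. Every point of $E_w$ close to $z$ lies in $G''$ or outside $G_c$. Thus $z$ is a local minimizer of $f_p$ on $E_w$, and so it is a nonzero critical point in $G_c$. This contradiction shows that $G_c$ is connected.
\end{proof}

\begin{theorem}\label{T:length}
Let $A$ be a bounded closed convex subset of a Hilbert space, and let $\dim Y=m<\infty$. If \eqref{EB} holds, then any two points of $E_w$ are joined by a rectifiable path in $E_w$, and
\[
\idiam E_w\le c_m\bigl(1+\tau\|F\|\bigr)^{3(m-1)/2}\diam A,
\]
where $c_m$ depends only on $m$.
\end{theorem}

\begin{proof}
Assume \eqref{norm}. Apply Proposition~\ref{P:count} with $\phi(x)=\frac12\|x\|^2$ and $T$ the identity.

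\medskip\noindent\textbf{Step 1: choice of the tilt.}
Let $k_0$ be the integer with $\sqrt N\le2^{k_0}<2\sqrt N$. By averaging over $Q$, there is $p\in Q$ such that
\begin{equation}\label{tilt}
n_*(p)+\sum_{k\ge k_0}2^{k_0-k}n_k(p)\le3N.
\end{equation}
Write $f=f_p$. This function is $2$-Lipschitz on $A$, so its oscillation on $A$ is at most $2$. It has at most $3N$ critical points. For each $k\ge k_0$, Proposition~\ref{P:count} gives an open set $O_k\subseteq\mathbb R$ of measure at most $4M4^{-k}n_k(p)$ such that
\[
x\in E_w,\quad|\nabla f|(x)\le2^{-k}\quad\Longrightarrow\quad f(x)\in O_k.
\]

\medskip\noindent\textbf{Step 2: reparametrization of the values.}
Define
\[
\rho=2^{k_0}+\sum_{k\ge k_0}2^{k+1}\mathbf 1_{O_k},\qquad\psi(x)=\int_0^{f(x)}\rho(u)\,du.
\]
By \eqref{tilt}, $\rho$ is locally integrable. Hence $\psi$ is continuous, and its oscillation on $A$ is at most
\[
2\cdot2^{k_0}+8M\sum_{k\ge k_0}2^{-k}n_k(p)\le4\sqrt N+24M\sqrt N\le R:=25M\sqrt N.
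\]
Let $x\in E_w$ and $\varepsilon=|\nabla f|(x)>0$. Either $\varepsilon>2^{-k_0}$, or $2^{-k-1}<\varepsilon\le2^{-k}$ for some $k\ge k_0$. In both cases $\rho\ge1/\varepsilon$ on a neighborhood of $f(x)$. Therefore
\begin{equation}\label{desing}
|\nabla f|(x)>0\quad\Longrightarrow\quad|\nabla\psi|(x)\ge1.
\end{equation}

\medskip\noindent\textbf{Step 3: descent to a critical point.}
Fix $r>0$ and $x\in E_w$. Apply Lemma~\ref{L:ekeland} to $\psi$ on $(E_w,d_r)$ with $c=1/2$. The resulting point $z$ satisfies $d_r(x,z)\le2R$. Since $d_r$ agrees locally with the norm distance, it also satisfies $|\nabla\psi|(z)\le1/2$. By \eqref{desing}, $z$ is critical for $f$. Thus $E_w$ is covered by at most $3N$ closed $d_r$-balls of radius $2R$.

\medskip\noindent\textbf{Step 4: passage to paths.}
Let $x,y\in E_w$. By Step~3, the range of $d_r(x,\cdot)$ is covered by at most $3N$ intervals of length $4R$. Along an $r$-chain from $x$ to $y$, this function passes from $0$ to $d_r(x,y)$ in increments of size at most $r$. If each interval is extended by $r$ to the right, the intervals therefore cover $[0,d_r(x,y)]$. Hence
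\[
d_r(x,y)\le3N(4R+r).
\]
By Lemma~\ref{L:chain}(ii), $x$ and $y$ are joined in $E_w$ by a path of length at most $12NR=300MN^{3/2}$. The assertion follows from \eqref{N}.
\end{proof}

\begin{remark}
By \cite[Theorem~4.1]{Han1}, the hypothesis \eqref{EB} can be replaced by linear regularity or by a uniform lower bound on the global slope of $\theta$. For compact $A$, it is enough to have a local error bound at each solution \cite[Theorem~4.2]{Han1}.
\end{remark}

\begin{remark}
Both theorems remain true for convex Lipschitz objectives $F_1,\dots,F_m$ on $A$ and the merit function $\sup_{a\in A}\min_i(F_i(x)-F_i(a))$ studied by Tanabe, Fukuda and Yamashita \cite{TFY}. Take $Y=\mathbb R^m$ with the maximum norm and $C=\mathbb R^m_+$, use the standard coordinates in $Y^*$, and read $\|F\|$ as a Lipschitz constant. Rescale $F$ together with $A$, and subtract a constant so that $F(0)=0$. Then $Q\subseteq C^+$. The proofs use linearity only through the convexity of $\langle q,F(\cdot)\rangle$ for $q\in C^++Q$ and the weak lower semicontinuity of $\theta$. Both properties still hold.
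\end{remark}

\begin{remark}
We compare Theorems~\ref{T:peano} and~\ref{T:length} with related work and indicate the origin of the tools.

The results of \cite{Warburton,Helbig} need no error bound, but give only connectedness. The paths in \cite{Luan,Hieu} come from finiteness properties of polyhedral and semialgebraic sets. Here $A$ is an arbitrary convex set, and the required finiteness is derived from \eqref{EB}.

The closest geometric results that we know concern differences of convex (DC) functions. Pokorn\'y and Zaj\'\i\v cek \cite[Section~5]{PZ} proved that a closed \emph{planar} set with a DC distance function is locally path connected, and is connected by rectifiable paths if it is connected. Our theorems hold in all dimensions, and the distance to $E_w$ is only comparable on $A$ to a concave function. The WDC sets studied in \cite{FPR} are defined by a lower bound on all nearby Clarke subgradients, which is a stronger requirement than an error bound.

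Cap coverings were applied to DC functions by Pavlica and Zaj\'\i\v cek \cite{PavZ} and by Fu, Pokorn\'y and Rataj \cite{FPR}. Lemma~\ref{L:cover} is a variant of their estimates that keeps track of function values. Step~2 follows the desingularization idea of Kurdyka \cite{Kurdyka}. D'Acunto and Kurdyka \cite{DK} used descent trajectories to bound the geodesic diameter of algebraic sets, and Drusvyatskiy, Ioffe and Lewis \cite{DIL} constructed descent curves from slope estimates.
\end{remark}

\section{The solution set for two objectives}

When $m=2$, the weights form a segment and order the solutions. This gives stronger conclusions by a direct argument. We use two classical results on absolute retracts for metric spaces.

\begin{lemma}\label{L:AR}
\begin{enumerate}
\item[(i)] {\rm(Michael \cite{Michael})} Let $P$ be a nonempty closed subset of a Banach space and let $a<1$. Suppose that $d(y,P)\le ar$ for every open ball $B$ of radius $r$ and every $y\in\co(P\cap B)$. Then $P$ is an absolute retract.
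\item[(ii)] {\rm(see \cite[Chapter~IV]{Borsuk})} If two closed subsets of a metric space and their intersection are absolute retracts, then so is their union.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{T:two}
Let $A$ be a weakly compact convex subset of a Banach space, let $\dim Y=2$, and assume \eqref{EB}. Then:
\begin{enumerate}
\item[(i)] $E_w$ is an absolute retract, and in particular it is contractible;
\item[(ii)] $\idiam E_w\le3\bigl(1+4\tau\|F\|\bigr)\diam A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume \eqref{norm}. The cone $C^+$ is generated by two unit vectors $v_0,v_1$, possibly equal. For $\sigma\in[0,1]$, put
\[
v_\sigma=(1-\sigma)v_0+\sigma v_1\in K,\qquad E_\sigma=A_{v_\sigma},\qquad t(x)=\langle v_1-v_0,F(x)\rangle.
\]
The functional $t$ has norm at most $2$. For a closed interval $I\subseteq[0,1]$, the set $E_I=\bigcup_{\sigma\in I}E_\sigma$ is closed, and $E_{[0,1]}=E_w$. If $x\in E_\sigma$ and $y\in E_{\sigma'}$, then
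\begin{equation}\label{mono}
0\le\langle v_\sigma,F(y)-F(x)\rangle\le(\sigma-\sigma')\bigl(t(y)-t(x)\bigr).
\end{equation}
In particular, $t(y)>t(x)$ implies $\sigma'\le\sigma$.

Suppose that $\kappa|I|\le1/4$, where $|I|$ is the length of $I$. We claim that for $x_1,\dots,x_n\in E_I$ and $y\in\co\{x_1,\dots,x_n\}$, there is $z\in E_I$ with
\begin{equation}\label{para}
\|z-y\|\le\kappa|I|\max_{i,j}\|x_i-x_j\|.
\end{equation}
Among the $x_i$, let $x_-$ and $x_+$ have the least and the greatest value of $t$. Choose $\sigma_\pm\in I$ with $x_\pm\in E_{\sigma_\pm}$, and put
\[
\mu=\min\{t(y)-t(x_-),\ t(x_+)-t(y)\}\le\|x_+-x_-\|.
\]
Lemma~\ref{L:basic}(ii) and a convex combination of the inequalities \eqref{mono} give
\[
\theta(y)\le\langle v_{\sigma_\pm},F(y)-F(x_\pm)\rangle\le|I|\,|t(y)-t(x_\pm)|.
\]
If $\mu=0$, this shows that $y\in E_{\sigma_-}\cup E_{\sigma_+}$, and we take $z=y$. Otherwise, let $z$ be a point of $E_w$ nearest to $y$. Then $\|z-y\|\le\kappa|I|\mu$, so $|t(z)-t(y)|\le\mu/2$. Hence $t(x_-)<t(z)<t(x_+)$. By \eqref{mono}, any $\sigma$ with $z\in E_\sigma$ lies in $[\sigma_+,\sigma_-]\subseteq I$. This proves the claim.

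(i). Divide $[0,1]$ into $\lceil4\kappa\rceil$ equal closed intervals $I$. By \eqref{para} and Lemma~\ref{L:AR}(i) with $a=1/2$, each $E_I$ is an absolute retract. The parameters $\sigma$ for which a given point lies in $E_\sigma$ form an interval. Hence $E_{[0,\sigma]}\cap E_{[\sigma,\sigma']}=E_\sigma$, which is nonempty, closed and convex. Repeated use of Lemma~\ref{L:AR}(ii) proves (i).

(ii). First let $x\in E_\sigma$ and $y\in E_{\sigma'}$, where $I=[\sigma,\sigma']$ satisfies $\kappa|I|\le1/4$. Apply \eqref{para} to the midpoint of $x$ and $y$ to obtain $z\in E_{\sigma''}$ with $\sigma''\in I$. Replace the link $(x,y)$ by the links $(x,z)$ and $(z,y)$, with intervals $[\sigma,\sigma'']$ and $[\sigma'',\sigma']$. Each new link has length at most $(\frac12+\kappa|I|)\|x-y\|$. Repeat this operation on all links.

After $n$ rounds, each link has length at most $(3/4)^n\|x-y\|$, and the lengths of the intervals add up to $|I|$. The next round therefore increases the total length by at most
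\[
2\kappa|I|(3/4)^n\|x-y\|\le\tfrac12(3/4)^n\|x-y\|.
\]
Summing over $n\ge0$ gives $d_r(x,y)\le3\|x-y\|\le3$ for every $r>0$. Any two solutions are linked by $\lceil4\kappa\rceil$ pairs of this kind. Lemma~\ref{L:chain}(ii) completes the proof.
\end{proof}

\section{Sharpness of the results}

This section examines the modulus of the error bound and the number of objectives. In the first two counterexamples, $X$ is Euclidean, $Y=\mathbb R^m$ has the maximum norm, and $C=\mathbb R^m_+$. Thus $\theta(x)=\max_{a\in A}\min_i(F_i(x)-F_i(a))$.

For two objectives in $\mathbb R^3$, the solution set is part of a shadow boundary of $A$. Such boundaries are known to be topologically irregular in general; see, for example, \cite{Horvath}. The first construction shows that this can happen arbitrarily close to a linear error bound.

\begin{counterexample}\label{C:notch}
Let $(c_k)_{k\ge1}$ be a finite or infinite sequence of positive numbers with sum at most $1$. Let $t_k=2^{-k}$ and $0<\ell_k\le t_k/8$, and put $b_k(s)=\ell_k(1+(-1)^ks)$. The intervals $[t_k-2\ell_k,t_k+2\ell_k]$ are pairwise disjoint and lie in $(0,1)$. On $[0,1]\times[-1,1]$, define the continuous convex functions
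\[
h(t)=t+\sum_kc_k|t-t_k|,\qquad H(t,s)=t+\sum_kc_k\max\{|t-t_k|,\,b_k(s)\}.
\]
The function $h$ is nondecreasing and $2$-Lipschitz, and $\min_sH(t,s)=h(t)$. Set
\[
A=\{(t,s,z):0\le t\le1,\ |s|\le1,\ H(t,s)\le z\le h(1)\},\qquad F(t,s,z)=(-t,z).
\]
Then $A$ is compact and convex, $\diam A\le3$ and $\|F\|=1$.

Let $x=(t,s,z)\in A$ and $g=z-h(t)$, so that $0\le g\le2(1-t)$. For $t'=t+g/3$, there is a point $(t',s',h(t'))$ in $A$. Comparison with this point gives $\theta(x)\ge g/3$. If $g=0$, then $x\in E_w$ because $h$ is nondecreasing. Hence
\[
E_w=\{(t,s,h(t)):0\le t\le1,\ |s|\le1,\ |t-t_k|\ge b_k(s)\text{ for all }k\}.
\]
This is a rectangle with triangular notches cut alternately from two opposite sides. Its only point with $t=t_k$ has $s=(-1)^{k+1}$.

If $(t,s)$ lies in no notch, then $d(x,E_w)\le g\le3\theta(x)$. Otherwise $b=b_k(s)-|t-t_k|>0$ for exactly one $k$, and $g\ge c_kb$. Moving $t$ by $b$ to the edge of that notch gives
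\begin{equation}\label{notch}
d(x,E_w)\le g+3b\le3\theta(x)+3\min\{3\theta(x)/c_k,\ 2\ell_k\}.
\end{equation}

\textbf{(a) No weaker modulus gives path connectedness.} Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(r)/r\to\infty$ as $r\downarrow0$. Take $c_k=2^{-k}$ for all $k\ge1$. Choose $\ell_k$ so small that $\omega(r)\ge3r/c_k$ for $0<r\le2\ell_k$. The minimum in \eqref{notch} is at most $\omega(\theta(x))$ if $\theta(x)\le2\ell_k$, and at most $\theta(x)$ otherwise. Since $\theta$ is bounded on $A$, there is a constant $c$ such that
\[
d(x,E_w)\le6\theta(x)+3\omega(\theta(x))\le c\,\omega(\theta(x)),\qquad\forall x\in A.
\]
Suppose that a path in $E_w$ goes from $t=1$ to $t=0$. The first times at which it reaches $t=t_k$ increase with $k$, and so converge. Its $s$-coordinates at these times are $(-1)^{k+1}$, which contradicts continuity. Thus $E_w$ is not path connected.

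\textbf{(b) Linear growth in Theorem~\ref{T:two} is optimal.} Take $c_1=\dots=c_n=1/n$. By \eqref{notch}, the error bound holds with $\kappa=\tau=12n$. A path in $E_w$ from $t=1$ to $t=0$ has length at least $2(n-1)$. Hence
\[
\idiam E_w\ge\frac{\kappa-12}{18}\,\diam A.
\]
\end{counterexample}

The next construction shows that Theorem~\ref{T:two}(i) does not extend to three objectives. It uses Fort's theorem \cite{Fort} that the dyadic solenoid is not a continuous image of any compact connected subset of the plane.

\begin{counterexample}\label{C:sol}
Let $\mathcal S\subseteq\mathbb R^3$ be the dyadic solenoid. Let $\iota:[1,\infty)\to\mathcal S$ be a continuous map with dense range, obtained by following one of its leaves. Put
\[
G=\cl\{(t,t^2,\iota(1/t)):0<t\le1\},\qquad B=\co G\subseteq\mathbb R^5.
\]
The set $B$ is compact. By the strict convexity of $t^2$,
\begin{equation}\label{pinch}
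(t,t^2,s)\in B,\quad t>0\quad\Longrightarrow\quad s=\iota(1/t).
\end{equation}
Define a compact convex set in $\mathbb R^6$ and three objectives by
\[
A=\Bigl\{(t,y_1,y_2,s):y_1\ge t^2,\ y_2\ge t^2,\ \bigl(t,\tfrac{y_1+y_2}2,s\bigr)\in B\Bigr\},\qquad F(t,y_1,y_2,s)=(-t,y_1,y_2).
\]

For $x\in A$, let $g=\min\{y_1,y_2\}-t^2$, so that $0\le g\le1-t^2$. For each $t'\in[0,1]$, the set $A$ contains a point $(t',t'^2,t'^2,s')$. Taking $t'=t+g/3$ gives $\theta(x)\ge g/3$. If $g=0$, no feasible point has a larger $t$ and smaller $y_1,y_2$. Hence $E_w=\{x\in A:g=0\}$. Subtracting $g$ from the smaller of $y_1,y_2$ and adding it to the other produces a point of $E_w$. Therefore
\[
d(x,E_w)\le\sqrt2\,g\le3\sqrt2\,\theta(x),\qquad\forall x\in A.
\]

We show that $E_w$ is not simply connected. Choose $(0,0,s_0)\in G$ and put $s(t)=(1-t)s_0+t\iota(1)$. The two arcs
\[
t\mapsto(t,t^2,2t-t^2,s(t)),\qquad t\mapsto(t,2t-t^2,t^2,s(t)),\qquad0\le t\le1,
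\]
lie in $E_w$ and form a loop. Parametrize them by the upper and lower unit semicircles, with $t=0$ at $-1$ and $t=1$ at $1$. Suppose that this loop extends to a continuous map from the closed unit disc into $E_w$. We may then regard $t,y_1,y_2,s$ as continuous functions on the disc.

The function $y_2-y_1$ is positive on the open upper semicircle and negative on the open lower one. Its zero set therefore separates the top point of the disc from the bottom point. By the Phragm\'en--Brouwer property of the disc \cite{Kuratowski}, some component $Z$ of this zero set also separates them. This component meets both boundary arcs between the two points, so it contains $-1$ and $1$.

Let $Z'$ be the component of $Z\cap\{t>0\}$ containing $1$. By the boundary bumping theorem \cite[Chapter~5]{Nadler}, $\cl Z'$ meets $\{t=0\}$. Hence $t(Z')=(0,1]$. On $Z'$ we have $y_1=y_2=t^2$, so $s=\iota(1/t)$ by \eqref{pinch}. It follows that $s$ maps the compact connected planar set $\cl Z'$ onto $\mathcal S$. This contradicts Fort's theorem.
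\end{counterexample}

Finally, the assumption $\dim Y<\infty$ cannot be removed from Theorem~\ref{T:peano}.

\begin{counterexample}\label{C:inf}
Let $\Omega\subseteq[0,1]$ be the Cantor set. Let $X=Y$ be the space of continuous functions on $\Omega$ with the supremum norm, let $C$ be the cone of nonnegative functions, and let $F$ be the identity. Let $A$ consist of the functions
\[
x_\mu(u)=\int_\Omega|u-u'|\,d\mu(u'),
\]
where $\mu$ is a nonnegative Borel measure of mass at most $1$. This set is convex, and it is compact by equicontinuity and the weak$^*$ compactness of the set of such measures. Since $0\in A\subseteq C$, we have $\theta(x)=\min_\Omega x$. If $x_\mu$ attains its minimum at $u_0$, then
\[
\bigl\|x_\mu-\mu(\Omega)\,|\cdot-u_0|\bigr\|\le\int_\Omega|u_0-u'|\,d\mu(u')=\theta(x_\mu).
\]
Thus $E_w=\{a\,|\cdot-u_0|:0\le a\le1,\ u_0\in\Omega\}$, and \eqref{EB} holds with $\tau=1$. This set is homeomorphic to the cone over the Cantor set, which is not locally connected.
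\end{counterexample}

\section{Conclusion}

An error bound for $\theta$ restricts the global shape of the weakly efficient solution set. With finitely many objectives, it gives local path connectedness on compact feasible sets and paths of controlled length in Hilbert spaces. A linear modulus is needed for these conclusions. Contractibility follows for two objectives, whereas even simple connectedness can fail for three.

The following questions are not settled here.
\begin{itemize}
\item[(i)] We do not claim that the exponent $3(m-1)/2$ is optimal. For $m=2$ the optimal exponent is $1$. Is the intrinsic diameter at most $c_m(1+\kappa)\diam A$ for every $m$?
\item[(ii)] For $m\ge3$, can the paths in Theorem~\ref{T:peano} be chosen rectifiable in every Banach space?
\item[(iii)] The solution set in Counterexample~\ref{C:inf} is still path connected. Does an error bound on a compact convex set imply path connectedness when $\dim Y=\infty$?
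\end{itemize}

\end{document}
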